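# A short proof of the $R$-linear convergence of the Barzilai and Borwein gradient method

Claude

*Autonomous unpublished manuscript*

Dai and Liao proved that the Barzilai and Borwein (BB) gradient method converges $R$-linearly on strictly convex quadratics of any dimension. We give a short, self-contained proof of their theorem. When the gradient is measured in a norm weighted by a large negative power of the Hessian, Jensen's inequality yields a two-term recurrence that forces geometric decay. Neither an induction over the eigenvalues nor a compactness argument is needed. If the Hessian has condition number $\kappa$, the proof gives every convergence factor $\theta\in(1-1/\kappa,1)$, with an explicit constant that depends only on $\kappa$ and $\theta$.

*Keywords*: gradient method; Barzilai and Borwein stepsize; $R$-linear convergence; strictly convex quadratic; Jensen's inequality.

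## 1. Introduction

Let $A\in R^{n\times n}$ be symmetric and positive definite, let $b\in R^n$, and consider the problem

$$\min f(x)=\tfrac12x^TAx-b^Tx. \tag{1.1}$$

Write $g_k=\nabla f(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. Starting from any two distinct points $x_0$ and $x_1$, the method of Barzilai & Borwein (1988) computes

$$x_{k+1}=x_k-\alpha_k^{-1}g_k,\qquad \alpha_k=\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ts_{k-1}},\qquad k\geqslant1, \tag{1.2}$$

and stops if $g_k=0$. The stepsize is fitted to the previous search direction rather than the current one. As a result, both $f(x_k)$ and $\|g_k\|_2$ may increase, and this is the main obstacle in the analysis.

Let $\kappa$ be the condition number of $A$. Raydan (1993) proved that the method converges for problem (1.1), and Molina & Raydan (1996) obtained a $Q$-linear rate when $\kappa<2$. Dai & Liao (2002, Theorem 2.5) proved $R$-linear convergence for all $n$ and $\kappa$. They bring the eigencomponents of the gradient under control one after another, estimating the waiting time and the later rebounds of each. Azmi & Kunisch (2018) extended the theorem to Hilbert spaces.

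The simplest self-contained proof known to us is that of Li & Sun (2021), which gives the factor $1-1/\kappa$. It distinguishes two modes for each eigencomponent and proves a contraction estimate in two cases. It then runs an induction over the components, with a minimal-counterexample argument in $k$ and a new constant at each stage. Yang & Yuan (2026a) determined the sharp worst-case asymptotic factor $(\kappa-1)/(\kappa+1)$, and they have also given two further proofs of the theorem of Dai and Liao. One combines a Lyapunov function built from the two extreme eigencomponents with compactness and an induction over subsets of the spectrum (Yang & Yuan, 2026b). The other takes Raydan's theorem as given and obtains a rate by homogeneity and compactness (Yang & Yuan, 2026c).

In this paper we treat all eigencomponents at once, through the single quantity $E_k=g_k^TA^{-p}g_k$. We show that

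$$E_{k+1}\leqslant(1-1/\kappa)^2E_k+\varepsilon_pE_{k-1}\qquad(k\geqslant2),$$

where $\varepsilon_p\to0$ as $p\to\infty$. For large $p$ the two coefficients add up to less than one, and the theorem follows. Section 2 contains the whole proof, which assumes only the diagonalization of $A$ and Jensen's inequality. Section 3 draws some consequences and compares the argument with earlier ones.

## 2. Convergence analysis

We keep the notation of Dai & Liao (2002). Let $0<\lambda_1\leqslant\cdots\leqslant\lambda_n$ be the eigenvalues of $A$, and let $d_1^k,\ldots,d_n^k$ be the coordinates of $g_k$ in a corresponding orthonormal basis of eigenvectors. Put

$$\kappa=\frac{\lambda_n}{\lambda_1},\qquad c=1-\frac1\kappa,\qquad \delta=\kappa-1=\kappa c.$$

If the method stops, we set all later gradients equal to zero. The bounds below on $\|g_k\|_2$ and $E_k$ are trivial for those indices, so we need only consider steps that are actually taken.

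Since $y_{k-1}=As_{k-1}$, the number $\alpha_k$ is the Rayleigh quotient of $A$ at $s_{k-1}$, and so $\lambda_1\leqslant\alpha_k\leqslant\lambda_n$. For $k\geqslant2$ the vector $s_{k-1}$ is a nonzero multiple of $g_{k-1}$, whence

$$\alpha_k=\sum_{i=1}^n\frac{(d_i^{k-1})^2}{\|g_{k-1}\|_2^2}\,\lambda_i\qquad(k\geqslant2). \tag{2.1}$$

From (1.2) and $g_k=Ax_k-b$ we get

$$d_i^{k+1}=\Bigl(1-\frac{\lambda_i}{\alpha_k}\Bigr)d_i^k\qquad(k\geqslant1). \tag{2.2}$$

Here $1-c\leqslant\lambda_i/\alpha_k\leqslant1+\delta$ and $c\leqslant\delta$, so that

$$\|g_{k+1}\|_2\leqslant\delta\|g_k\|_2\qquad(k\geqslant1). \tag{2.3}$$

For a real number $p\geqslant2$, define

$$E_k=g_k^TA^{-p}g_k=\sum_{i=1}^n\lambda_i^{-p}(d_i^k)^2.$$

LEMMA 2.1 For all $p\geqslant2$ and $k\geqslant2$,

$$E_{k+1}\leqslant c^2E_k+\delta^2(1+c)^{2-p}E_{k-1}. \tag{2.4}$$

*Proof.* For every $t\geqslant1-c$ we have

$$(1-t)^2\leqslant c^2+(1+c)^{2-p}\,t^p. \tag{2.5}$$

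Indeed, the left side is at most $c^2$ if $t\leqslant1+c$, and otherwise it is at most $t^2\leqslant(1+c)^{2-p}t^p$. Take $t=\lambda_i/\alpha_k$ in (2.5), multiply by $\lambda_i^{-p}(d_i^k)^2$ and sum over $i$. By (2.2), this gives

$$E_{k+1}\leqslant c^2E_k+(1+c)^{2-p}\,\alpha_k^{-p}\|g_k\|_2^2. \tag{2.6}$$

By (2.1), $\alpha_k$ is a weighted mean of the $\lambda_i$. Since $\lambda\mapsto\lambda^{-p}$ is convex on $(0,\infty)$, Jensen's inequality gives

$$\alpha_k^{-p}\leqslant\sum_{i=1}^n\frac{(d_i^{k-1})^2}{\|g_{k-1}\|_2^2}\,\lambda_i^{-p}=\frac{E_{k-1}}{\|g_{k-1}\|_2^2}. \tag{2.7}$$

Substituting (2.7) into (2.6) and using $\|g_k\|_2\leqslant\delta\|g_{k-1}\|_2$, we obtain (2.4). □

Now fix any $\theta\in(c,1)$, and choose $p\geqslant2$ so large that

$$\delta^2(1+c)^{2-p}\leqslant\theta^2(\theta^2-c^2). \tag{2.8}$$

This is possible because the left side tends to zero as $p\to\infty$ if $\kappa>1$, and equals zero if $\kappa=1$. The choice depends only on $\kappa$ and $\theta$.

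THEOREM 2.2 Let the BB method (1.2) be applied to the strictly convex quadratic (1.1), from any $x_0\neq x_1$. If $\theta\in(1-1/\kappa,1)$ and $p\geqslant2$ satisfy (2.8), then

$$\|g_{k+m}\|_2\leqslant\kappa^{1+p/2}\,\theta^m\,\|g_k\|_2\qquad\text{for all }k\geqslant1,\ m\geqslant0. \tag{2.9}$$

In particular, the method either reaches the solution in finitely many steps or gives $\|g_k\|_2\to0$ at an $R$-linear rate.

*Proof.* Fix $k$ and put $M=\kappa^2\lambda_1^{-p}\|g_k\|_2^2$. We claim that $E_{k+m}\leqslant M\theta^{2m}$ for all $m\geqslant0$. For $m=0$ and $m=1$ this follows from $E_j\leqslant\lambda_1^{-p}\|g_j\|_2^2$, (2.3) and $\delta\leqslant\kappa\theta$. If the claim holds for $m-1$ and $m$, then (2.4) and (2.8) give

$$E_{k+m+1}\leqslant c^2M\theta^{2m}+(\theta^2-c^2)M\theta^{2m}=M\theta^{2m+2}.$$

This proves the claim, and (2.9) follows because $\|g_{k+m}\|_2^2\leqslant\lambda_n^pE_{k+m}$. □

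## 3. Some discussions

The expansion in eigenvectors goes back to Raydan (1993), and the elementary relations (2.1)–(2.3) are also the starting point of Dai & Liao (2002). These papers and Li & Sun (2021) all use the fact that a component contracts unless its eigenvalue is well above $\alpha_k$. The difference lies in how the remaining components are handled. The earlier proofs follow each of them in time and compare it with the components below it. Here the weight $\lambda^{-p}$ makes their total contribution to $E_{k+1}$ an arbitrarily small fraction of $E_{k-1}$. Moments of the spectral distribution of the gradient are a classical tool for gradient methods without delay (see Akaike, 1959 and Pronzato *et al.*, 2006). We are not aware of an earlier use of a high negative moment to absorb the delay in the BB method.

The constants in Theorem 2.2 are easy to evaluate. If $\kappa<2$, then (2.3) is already a contraction. If $\kappa\geqslant2$, take $\theta=\sqrt c$. Then (2.8) reads $(1+c)^{p-2}\geqslant\kappa^3$, which holds for $p=2+8\ln\kappa$ because $1+c\geqslant\frac32$ and $8\ln\frac32>3$. Hence

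$$\|g_{k+m}\|_2\leqslant\kappa^{2+4\ln\kappa}\,e^{-m/(2\kappa)}\,\|g_k\|_2\qquad(\kappa\geqslant2). \tag{3.1}$$

Thus $O(\kappa\ln^2\kappa+\kappa\ln(1/\varepsilon))$ iterations reduce the gradient norm by a factor $\varepsilon\in(0,1)$, in any dimension. The case $\varepsilon=\frac12$ recovers Lemma 2.4 of Dai & Liao (2002), which asserts that the gradient norm is halved after a number of steps depending only on $\lambda_1$ and $\lambda_n$. For $\kappa\geqslant2$, the number constructed in their proof also grows with $n$, as do the recursively defined constants of Li & Sun (2021).

The proof also covers other stepsizes for (1.1), including the delayed steepest descent steps of Friedlander *et al.* (1999). Let $r\geqslant1$ be an integer. Suppose that $\lambda_1\leqslant\alpha_k\leqslant\lambda_n$ for all $k\geqslant1$, and that for each $k>r$,

$$\alpha_k\geqslant\frac{g_\nu^TAg_\nu}{g_\nu^Tg_\nu}\qquad\text{for some }\nu\in\{k-r,\ldots,k\}. \tag{3.2}$$

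We may assume $\kappa>1$, since otherwise $g_2=0$. Relations (2.3) and (2.6) are unchanged, and Jensen's inequality now gives $\alpha_k^{-p}\leqslant E_\nu/\|g_\nu\|_2^2$. As $\|g_k\|_2\leqslant\kappa^r\|g_\nu\|_2$, we get

$$E_{k+1}\leqslant c^2E_k+\kappa^{2r}(1+c)^{2-p}E_\nu\qquad(k>r).$$

Given $\theta\in(c,1)$, choose $p\geqslant2$ so that the last coefficient is at most $\theta^{2r}(\theta^2-c^2)$. Repeat the induction in Theorem 2.2 with $M=\kappa^{2r}\lambda_1^{-p}\|g_k\|_2^2$, using (2.3) for the initial cases $m=0,\ldots,r$. This yields (2.9) with the constant $\kappa^{r+p/2}$. In particular, Theorem 2.2 holds as stated for the second BB formula $\alpha_k=y_{k-1}^Ty_{k-1}/s_{k-1}^Ty_{k-1}$. This number is the Rayleigh quotient of $A$ at $A^{1/2}s_{k-1}$, and it satisfies (3.2) with $\nu=k-1$ by the Cauchy–Schwarz inequality.

Section 2 does not need the spectrum to be finite. If $A$ is a bounded self-adjoint operator on a Hilbert space with spectrum in $[\lambda_1,\lambda_n]\subset(0,\infty)$, the sums become integrals against the spectral measures of the gradients, and every inequality remains valid. This gives a short proof of the $R$-linear convergence result of Azmi & Kunisch (2018) for such quadratics.

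Finally, the argument does not give the best convergence factor. It reaches every $\theta>1-1/\kappa$, but it recovers neither the endpoint $1-1/\kappa$ of Li & Sun (2021) nor the sharp asymptotic factor of Yang & Yuan (2026a). We also do not know whether the constant $\kappa^{2+4\ln\kappa}$ in (3.1) can be replaced by a polynomial in $\kappa$, uniformly in $n$.
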